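\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\adj}{adj}

\title{On the Number of Zeros in Similar Metzler Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grussler and Rantzer proved that a Metzler matrix of order $n\le 4$ is similar to a Metzler Hessenberg matrix and asked whether this holds for all $n$. A Hessenberg form has about $n^2/2$ zeros. We determine, up to a constant factor, how many off-diagonal zeros can be guaranteed when their positions are left free: the answer is $n^{3/2}$. Every Metzler matrix of order $n$ is similar to a Metzler matrix with at least $n^{3/2}-8n$ off-diagonal zeros. On the other hand, for every $n$ there is a diagonalizable nonnegative matrix such that no similar Metzler matrix has more than $66n^{3/2}$ of them. Hence no standard form within the Metzler class can always make a fixed proportion of the entries vanish. The same examples show that a diagonalizable Metzler realization of $r$ nonzero eigenvalues may need order proportional to $r^2$, which is the largest possible growth.
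\end{abstract}

\section*{Introduction}
Standard forms under similarity are useful mainly because of their zeros. For Metzler matrices, i.e., real matrices with nonnegative off-diagonal entries, one would like a form that is again Metzler, since this sign pattern is what makes a continuous-time linear system positive. Grussler and Rantzer \cite{GR} obtained a Metzler Hessenberg form for all orders $n\le4$ and left larger orders open. To see how far any result of this kind can go, we drop all requirements on the pattern and ask:
\begin{center}
\emph{How many zeros can always be created by a similarity that keeps a matrix Metzler?}
\end{center}
For a Metzler matrix $A$, let $z(A)$ be the largest number of off-diagonal zeros in a Metzler matrix similar to $A$. Let $z_n$ be the minimum of $z(A)$ over all Metzler matrices of order $n$.

For nonnegative matrices the corresponding number is $0$. Indeed, it is shown in \cite{GR} that a negative eigenvalue of geometric multiplicity $n-1$ forces all off-diagonal entries to be positive. This obstruction disappears in the Metzler class, where every matrix with real spectrum can be replaced by its Jordan form. If only the spectrum has to be kept, then much can be achieved. Laffey \cite{La97} showed that $n^2/2+O(n)$ nonzero entries suffice to realize the spectrum of any nonnegative matrix, and Verbeken and Ginis \cite{VG} recently found nonnegative Hessenberg realizations of all such spectra in order five. For similarity, the closest result that we know is due to Laffey and \v{S}migoc \cite{LS}: a diagonalizable nonnegative matrix of rank $r$ is similar to the direct sum of a zero matrix and a nonnegative matrix of order at most $r^2+r$. We are not aware of an earlier nontrivial upper bound on $z_n$. Our main results are:
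\begin{enumerate}[I.]
\item $n^{3/2}-8n\le z_n\le 66\,n^{3/2}$ for all $n$. The upper bound is witnessed by diagonalizable nonnegative matrices.
\item Every Metzler matrix of rank $r$ is similar to the direct sum of a zero matrix and a Metzler matrix of order at most $r^2+2r$. For $r=18m+1$ with $m\ge4$, order $\binom m2$ or more can be necessary.
\end{enumerate}
For large $n$, our examples also need at least $n-68\sqrt n$ subdiagonals in every similar Metzler matrix, where a Hessenberg form would have one.

The difficulty in the upper bound is that the usual way of fixing a zero pattern through the spectrum is to make traces vanish, and $\tr A^2=0$ already forces half of the entries of a Metzler matrix to be zero. We therefore use vanishing traces only on a core of order $O(\sqrt n)$, which consists of rigid $6\times6$ blocks. The eigenvalues force these blocks to communicate through the remaining indices, and one small eigenvalue limits the total weight of those indices. The limit can only be met if almost every index carries two connections, and no more. A rank condition then makes almost all entries between these indices positive.

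The examples are given by an explicit formula with three small parameters. How small these have to be is decided by compactness arguments, which give no numerical values.

\section{Preliminaries}
Inequalities between matrices are entrywise. We write $(1:m)=\{1,\dots,m\}$, $\one$ for the vector of ones, $\sigma(X)$ for the spectrum with multiplicities and $\rho(X)$ for the spectral radius. The graph of $X$ has an \emph{arc} $i\to j$ if $X_{ij}\ne0$. The \emph{weight} of a walk is the product of the entries along it, and a \emph{triangle} is a directed cycle of length three. Matrices of order one count as irreducible. A \emph{scaling} is a similarity by a positive diagonal matrix.

We use the Perron--Frobenius theorem in the following form \cite{BP}. An irreducible Metzler matrix has a simple real eigenvalue, its \emph{Perron root}, with positive left and right eigenvectors. The Perron root exceeds the real part of every other eigenvalue, and that of every eigenvalue of a proper principal submatrix. We also use repeatedly that, for Metzler $X$,
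\begin{equation}\label{eq:tr2}
\tr X^2=\sum_i X_{ii}^2+\sum_{i\ne j}X_{ij}X_{ji}
\end{equation}
is a sum of nonnegative terms.

Several proofs deal with sequences of matrices of a fixed order. We suppress the sequence index and pass to subsequences without mention, so that bounded quantities converge and discrete data are constant. The symbols $O$ and $o$ refer to the sequence, and their constants may depend on everything that is fixed along it.

\begin{lem}\label{lem:scale}
A sequence of Metzler matrices with bounded spectra has a subsequence that, after scalings and a permutation similarity, converges to a direct sum of irreducible Metzler matrices.
\end{lem}
\begin{proof}
If $c>\rho(X)$, then $v=(cI-X)^{-1}\one>0$, and the row sums of $\diag(v)^{-1}X\diag(v)$ are less than $c$. The diagonal entries are bounded by \eqref{eq:tr2}, so the scaled sequence is bounded. Its limit is block triangular with irreducible diagonal blocks after a permutation. Scalings that are constant on these blocks and diverge slowly enough remove the off-diagonal blocks from the limit.
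\end{proof}

\section{Zeros of similar Metzler matrices}
We begin with the zeros that can always be created. There are two mechanisms, depending on whether the matrix is close to a multiple of $I$ in rank. The first is a Metzler version of the reduction in \cite{LS}.

\begin{prop}\label{prop:lower}
Let $A\in\R^{n\times n}$ be Metzler.
\begin{enumerate}[i.]
\item If $\lambda\in\R$ and $\rk(A-\lambda I)=r$, then $A$ is similar to $\blkdiag(A_1,\lambda I)$ with a Metzler matrix $A_1$ of order at most $r^2+2r$. (Either block may be absent.)
\item If $t\ge0$ is an integer and $\rk(A-\lambda I)\ge t$ for all $\lambda\in\R$, then $z(A)\ge t(n-6t)$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{i.} Write $A-\lambda I=XY$, where $X\in\R^{n\times r}$ has rows $x_i^\T$ and $Y\in\R^{r\times n}$ has columns $y_i$. Choose at most $2r$ indices whose $x_i$ span $\R^r$ and whose $y_i$ span $\R^r$, and put $c_i=1$ for them. By Carath\'eodory's theorem for cones, the other indices have coefficients $c_i\ge0$, at most $r^2$ of them nonzero, such that $\sum_ic_iy_ix_i^\T=YX$. Let $Y'$ have the columns $c_iy_i$, and obtain $X'$ from $X$ by setting the rows with $c_i=0$ to zero. Then $X'Y'$ is Metzler and supported on at most $r^2+2r$ indices. All four factors have rank $r$, and $Y'X'=YX$. Hence $XY$ and $X'Y'$ have the same Jordan blocks for nonzero eigenvalues, and their $j$-th powers both have rank $\rk(YX)^{j-1}$ for $j\ge1$. So they are similar.

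\emph{ii.} We may assume that $n\ge6t$. Given an invariant subspace, write
\[
A=T\begin{pmatrix}A_1&\ast\\0&A_2\end{pmatrix}T^{-1},\qquad
\mathcal L=\left\{T\begin{pmatrix}0&A_1X-XA_2\\0&0\end{pmatrix}T^{-1}: X\text{ real}\right\}.
\]
All matrices in $A+\mathcal L$ are similar to $A$. The Metzler ones form a nonempty polyhedron. It contains no line, because the direction of a line would be both diagonal and nilpotent. At a vertex, at least $\dim\mathcal L$ off-diagonal entries vanish. Triangularizing $A_2$ over $\mathbb C$ therefore gives
\begin{equation}\label{eq:vertex}
z(A)\ge\dim\mathcal L\ge\sum_{\lambda\in\sigma(A_2)}\rk(A_1-\lambda I).
\end{equation}

Let $\lambda\in\R$ minimize $r=\rk(A-\lambda I)$. If $r<3t$, let $A_2=\lambda I$ consist of all Jordan blocks of order one for $\lambda$. Then $A_1$ has order at most $2r$, and \eqref{eq:vertex} gives $z(A)\ge r(n-2r)\ge t(n-6t)$.

If $r\ge3t$, decompose $\R^n$ into cyclic subspaces according to the invariant factors of $A$. The summands of dimension one share their eigenvalue, so the others have total dimension at least $r$. A cyclic summand of dimension $s\ge2$ contains a cyclic invariant subspace of every even dimension up to $2\lfloor s/2\rfloor\ge2s/3$. We thus find a direct sum of at most $t$ cyclic invariant subspaces with total dimension $2t$. For this subspace, $\rk(A_1-\lambda I)\ge t$ for all $\lambda\in\mathbb C$, and \eqref{eq:vertex} gives $z(A)\ge t(n-2t)$.
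\end{proof}

Both parts are at their weakest when the rank is of order $\sqrt n$, and this is where our examples will lie. Their core is built from the polynomial
\[
q(x)=x^6-x-1 .
\]
Its roots are simple. Two of them are real, $\lambda_+\in(1.1,1.2)$ and $\lambda_-\in(-0.8,-0.7)$, and the first seven power sums of the roots are $0,0,0,0,5,6,0$. We call $P\in\R^{6\times6}_{\ge0}$ a \emph{cell} if its characteristic polynomial is $q$, and we call an index $s$ a \emph{gate} of $P$ if $(P^5)_{ss}=0$. By the power sums, a cell has cycles of lengths five and six and no shorter ones. Hence it is irreducible and has at most one gate. An example is the Wielandt matrix $P_\ast$, the adjacency matrix of the cycle $1\to2\to\dots\to6\to1$ with the additional arc $6\to2$. Its gate is $1$.

For $0<\mu<1/10$, put
\[
\gamma=\frac{1-\mu^5}{1+\mu-\mu^6},\qquad h_0(x)=(1+5\mu^6)x+(1-6\mu^5)x^2,\qquad h_1(x)=h_0(x)+x^2 .
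\]
The polynomials $h_0,h_1$ provide nonnegative matrices that commute with a cell. We will use these as certificates of extremality, an idea that goes back to Laffey \cite{La98}.

\begin{lem}\label{lem:cell}
Let $P$ be a cell, $0<\mu<1/10$ and $Q=(P-\mu I)^{-1}$.
\begin{enumerate}[i.]
\item The spectral projection of $P$ for a root $\lambda$ of $q$ is $\Pi_\lambda/(\lambda q'(\lambda))$, where $\Pi_\lambda=I+\sum_{j=1}^5\lambda^{6-j}P^j$.
\item $Q\ge-\gamma I$, and $Q_{ss}=-\gamma$ if $s$ is a gate.
\item The matrices $h_0(P)Q$, $h_1(P)Q$ and $h_1(P)Q^2$ are positive. The matrix $h_0(P)Q^2$ is zero at position $(s,s)$ if $s$ is a gate, and positive elsewhere.
\end{enumerate}
\end{lem}
\begin{proof}
From $P^6=P+I$ we get $\adj(xI-P)=(x^5-1)I+\sum_{j=1}^5x^{5-j}P^j$, which gives \emph{i.} and \emph{ii.} Further, $h_0(P)=P(P^6-6\mu^5P+5\mu^6I)$, and polynomial division yields
\[
h_0(P)Q=I+(1-5\mu^5)P+\sum_{j=2}^5\mu^{6-j}P^j,\qquad
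h_0(P)Q^2=\sum_{j=1}^5(6-j)\mu^{5-j}P^j .
\]
Finally, $PQ=(I+\sum_{j=1}^5\mu^{6-j}P^j)/(1+\mu-\mu^6)$ is positive, and hence so are $P^2Q$ and $P^2Q^2$.
\end{proof}

Next we show that cells cannot absorb copies of a small positive eigenvalue, even if negative diagonal entries are allowed.

\begin{lem}\label{lem:rigid}
Let $n\ge6p$. For all sufficiently small $\mu>0$, every irreducible component of a Metzler matrix with characteristic polynomial $q(x)^p(x-\mu)^{n-6p}$ is a cell or the $1\times1$ matrix $(\mu)$.
\end{lem}
\begin{proof}
Consider a sequence of such matrices $X$ with $\mu\to0$. By \eqref{eq:tr2}, $\sum_i(X_{ii}-\mu)^2\le\tr(X-\mu I)^2=6p\mu^2$. So, after scaling, each component converges to a nonnegative matrix.

For one component, let $t_j$ be the $j$-th power sum of those of its eigenvalues that are roots of $q$. For $j\ge1$, this is the trace of the $j$-th power of the limit. For $1\le j\le4$ these nonnegative traces add up to zero over the components, so $t_1=\dots=t_4=0$. Also $t_6=t_1+t_0=t_0$. If $t_0=0$, the component is $(\mu)$, as its Perron root is simple. If $t_0>0$, then Newton's identities and $t_6\ne0$ imply $t_0\ge6$. Moreover, the limit has a positive spectral radius, which must be $\lambda_+$. Thus $\lambda_+$ is the Perron root of the component. There are consequently $p$ such components, each with $t_0=6$. Their six roots have a polynomial $x^6-cx-1$ that vanishes at $\lambda_+$, so this polynomial is $q$.

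It remains to treat a bounded sequence of irreducible $X$ with characteristic polynomial $q(x)(x-\mu)^e$ and to show that $e=0$ and $X\ge0$. Write $X=\diag(d)+N$, where $N$ has zero diagonal. Sorting closed walks by their steps outside the diagonal gives
\begin{equation}\label{eq:tr7}
e\mu^7=\tr X^7=\sum_id_i^7+\sum_{l=2}^7\frac7l\sum_{i_1,\dots,i_l}N_{i_1i_2}\cdots N_{i_li_1}\,\chi_{7-l}(d_{i_1},\dots,d_{i_l}),
\end{equation}
where $\chi_j$ is the sum of all monomials of degree $j$.

Let $b_i=\lim(1-d_i/\mu)$ and $\pi_i=\lim(N^6)_{ii}$. By \eqref{eq:tr2}, $\sum b_i^2\le6$. The limit of $N$ has no cycles of length at most four, so its closed walks of length six are cycles, and these have total weight one. Hence $0\le\pi_i\le1$ and $\sum\pi_i=6$. From \eqref{eq:tr7} we obtain $\sum_id_i(N^6)_{ii}\le O(\mu^2)$, i.e., $\sum\pi_ib_i\ge6$. Therefore
\[
0\le\sum(\pi_i-b_i)^2\le\sum\pi_i^2-6\le0 ,
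\]
and $\pi=b$ is the indicator vector of a set $\cH$ of six indices. In particular, the total weight of the $6$-cycles on $\cH$ tends to one.

Put $\delta_i=d_i$ for $i\in\cH$ and $\delta_i=d_i-\mu$ otherwise, so that $\delta=o(\mu)$. Let $\bar\delta=\sum_{i\in\cH}\delta_i$. The equations $\tr X=e\mu$ and $\tr X^2=e\mu^2$ say that
\[
\sum_{i\notin\cH}\delta_i=-\bar\delta,\qquad \|\delta\|_2^2+\tr N^2=2\mu\bar\delta .
\]
Hence $\bar\delta\ge0$, and $\sum_id_i^j-e\mu^j=O(\mu\bar\delta)$ for $j=3,7$. The equation $\tr X^3=e\mu^3$ then gives $\tr N^3=O(\mu\bar\delta)$.

Now examine the walks in \eqref{eq:tr7}. Those with $l=7$ contribute nonnegatively. So do, for small $\mu$, those that are not contained in $\cH$, since $(d_{i_1},\dots,d_{i_l})/\mu$ tends to a nonzero vector of zeros and ones. Walks in $\cH$ with $l\le5$ contribute $O(\|\delta\|_2^2)$. Walks in $\cH$ with $l=6$ that are not cycles contribute $O(\tr N^2+\tr N^3)$. The $6$-cycles on $\cH$ contribute $(7+o(1))\bar\delta$. Thus $(7+o(1))\bar\delta\le O(\mu\bar\delta)$, and eventually $\bar\delta=0$ and $\delta=0$.

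So $X\ge0$, and \eqref{eq:tr7} shows that all closed walks of $N$ of length at most seven lie in $\cH$. The principal submatrix on $\cH$ therefore has the same first six power sums as $q$, and it is a cell. It has the same Perron root as the irreducible matrix $X$, so it is all of $X$.
\end{proof}

The connections between cells will be governed by a covering problem. Let $G\in\R^{p\times p}_{\ge0}$, and consider finitely many \emph{members} $i$, each with a weight $w_i>0$ and vectors $u_i,v_i\in\R^p_{\ge0}$. We say that $i$ \emph{carries} the arc $\alpha\to\beta$ if $v_i(\alpha)u_i(\beta)>0$. We say that $l$ \emph{follows} $i$ if $i$ carries an arc of some triangle of $G$ and $l$ carries the next arc of that triangle. Members are \emph{connected} if they are equivalent under the equivalence relation generated by ``follows''. The family is a \emph{cover} of $G$, with \emph{cost} $\sum_iw_i$, if
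\begin{enumerate}[(C1)]
\item $G\ge\sum_iw_iv_iu_i^\T$, with equality at every arc that lies on a triangle;
\item $u_i^\T v_l\le1$ whenever $l$ follows $i$.
\end{enumerate}

From now on, $m\ge4$, $p=3m$ and $0<f<1/m$. On the index set $(1:m)\times\mathbb Z_3$, ordered by the second coordinate, define
\[
G_f=\begin{pmatrix}0&(1-f)I+f\one\one^\T&0\\0&0&I\\I&0&0\end{pmatrix},\qquad \tau=3m-\binom m2f .
\]
The \emph{standard cover} of $G_f$ has the members $(\cA,j)$, where either $\cA\subset(1:m)$ is a singleton and $j\in\mathbb Z_3$, or $\cA$ is a pair and $j=0$. Its vectors $v_{(\cA,j)}$ and $u_{(\cA,j)}$ are the indicators of $\cA\times\{j\}$ and $\cA\times\{j+1\}$. Pairs have weight $f$, singletons with $j=0$ have weight $1-(m-1)f$, and the other singletons have weight one. The cost is $\tau$, we have $G_f=\sum_iw_iv_iu_i^\T$, and $u_i^\T v_l\le1$ for \emph{all} $i,l$. Indicators of pairs also underlie the known examples of quadratic cp-rank \cite{DJL}. Here the need for all pairs has to be deduced from the spectrum and the cost alone.

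\begin{lem}\label{lem:cover}
Given $m$ and $n$, the following holds for all sufficiently small $f>0$. If $G\ge0$ and $\sigma(G)=\sigma(G_f)$, then every cover of $G$ with at most $n$ members and cost at most $\tau$ has distinct, mutually connected members $i_\cA$, one for each pair $\cA\subset(1:m)$, such that $u_{i_\cA}^\T v_{i_\cB}<1$ whenever $\cA\cap\cB=\emptyset$.
\end{lem}
\begin{proof}
Consider a sequence of such covers with $f\to0$. A scaling of $G$ can be absorbed in the vectors $u_i,v_i$ without changing the products $u_i^\T v_l$. By Lemma~\ref{lem:scale}, $G$ can be scaled to converge to a direct sum of irreducible nonnegative matrices with characteristic polynomial $(x^3-1)^m$. Each summand has the simple eigenvalue $1$ and trace zero, and its square has trace zero. It is therefore a triangle of weight one. Label the indices $(a,j)\in(1:m)\times\mathbb Z_3$ accordingly, and call $(a,j)\to(a,j+1)$ the \emph{main arcs} of \emph{group} $a$. Their weights $g_{aj}$ satisfy $g_a:=g_{a0}g_{a1}g_{a2}\to1$.

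Now rescale so that the maximum of $v_i(a,j)$ over the carriers $i$ of the main arc leaving $(a,j)$ equals one. By (C2), the carriers of the main arc entering $(a,j)$ have $u_i(a,j)\le1$. Hence $g_{aj}\le\tau$, and $\underline g=\min g_{aj}$ is bounded away from zero. As $G$ has zero diagonal, a member carries at most one main arc of each group. Put
\[
\beta_{ia}=\sum_jv_i(a,j)u_i(a,j+1),\qquad \bar u_{ia}=\sum_ju_i(a,j),\qquad \bar v_{ia}=\sum_jv_i(a,j).
\]
Then $\beta_{ia}\le\min\{1,\bar u_{ia},\bar v_{ia},\bar u_{ia}\bar v_{ia}\}$. For $a\ne b$, let $T_{ab}$ be the total weight of the arcs from group $a$ to group $b$. By (C1),
\begin{equation}\label{eq:T}
T_{ab}\ge\sum_iw_i\bar v_{ia}\bar u_{ib}\ge\sum_iw_i\beta_{ia}\beta_{ib}=:\omega_{ab}=\omega_{ba}.
\end{equation}

We first collect what the spectrum says. The Metzler matrix $H=G^3-I$ has $\tr H=0$, $\tr H^2=6\binom m2f^2$ and eigenvalues of size $O(f)$. By \eqref{eq:tr2} its diagonal is $O(f)$. Adding $O(f)I$ makes it nonnegative, so its triangles have weight $O(f^3)$. Say that the arc $(a,j)\to(b,j+1+d)$ has \emph{shift} $d\in\mathbb Z_3$. The lengths of all closed walks of $G$ are divisible by three, so the shifts along such a walk add up to zero. In particular, if $T_{ab}T_{ba}>0$, then all arcs from $a$ to $b$ have the same shift $d$ and all arcs back have shift $-d$. For each $j'\in\mathbb Z_3$, an arc from $a$ to $b\ne a$ with shift $d$ extends by two main arcs to a walk from $(a,j')$ to $(b,j'+d)$. Applying \eqref{eq:tr2} to $H$ thus gives
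\begin{equation}\label{eq:TT}
\underline g^4\sum_{a<b}T_{ab}T_{ba}\le\binom m2f^2 .
\end{equation}
So the triangles of $G$ that meet two groups have weight $O(f^2)$. Those that meet three groups extend to triangles of $H$ and have weight $O(f^3)$. The diagonal entries of $H$ in group $a$ are therefore $g_a-1+O(f^2)$. It follows that $g_a=1+O(f)$ and $\sum_ag_a=m+O(f^2)$, and hence
\begin{equation}\label{eq:amgm}
\sum_{a,j}g_{aj}\ge3\sum_ag_a^{1/3}=3m+O(f^2).
\end{equation}

We next use the cost. Let
\[
\Delta_i=1-\sum_a\beta_{ia}+\sum_{a<b}\beta_{ia}\beta_{ib}.
\]
This is the expectation of $(k-1)(k-2)/2$, where $k$ counts the successes in independent trials with probabilities $\beta_{ia}$. Hence $\Delta_i\ge\beta_{ia}\beta_{ib}\beta_{ic}\ge0$ for distinct $a,b,c$. By (C1),
\begin{equation}\label{eq:cost}
\sum_{a,j}g_{aj}+\sum_iw_i\Delta_i=\sum_iw_i+\sum_{a<b}\omega_{ab}\le3m-\binom m2f+\sum_{a<b}\omega_{ab}.
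\end{equation}
Since $\omega_{ab}\le\sqrt{T_{ab}T_{ba}}=O(f)$, the inequality in \eqref{eq:amgm} becomes an equality in the limit. So all $g_{aj}\to1$. Now \eqref{eq:T}--\eqref{eq:cost} and the Cauchy--Schwarz inequality give
\[
\binom m2+\frac1f\sum_iw_i\Delta_i-o(1)\le\sum_{a<b}\frac{\omega_{ab}}f\le\sum_{a<b}\frac{\sqrt{T_{ab}T_{ba}}}f\le\binom m2+o(1).
\]
By the equality case, $\omega_{ab}/f\to1$ and $T_{ab}T_{ba}/f^2\to1$ for all $a\ne b$. Then $T_{ab}/f\to1$ by \eqref{eq:T}, and so, for all $i$ and $a\ne b$,
\begin{equation}\label{eq:tight}
w_i\Delta_i=o(f),\qquad w_i(\bar v_{ia}\bar u_{ib}-\beta_{ia}\beta_{ib})=o(f).
\end{equation}

For $\cA=\{a,b\}$, choose $i=i_\cA$ with $w_i\beta_{ia}\beta_{ib}\ge f/(2n)$. The second relation in \eqref{eq:tight}, used for $(a,b)$ and $(b,a)$, shows that $\bar v_{ia}/\beta_{ia}\to1$ and $\bar u_{ia}/\beta_{ia}\to1$. As $\beta_{ia}\le\min\{1,\bar u_{ia}\bar v_{ia}\}$, the numbers $\beta_{ia},\bar u_{ia},\bar v_{ia}$ tend to one, and likewise for $b$. For $c\notin\cA$, the first relation gives $\beta_{ic}\to0$. The second, used for $(a,c)$ and $(c,a)$, then gives $\bar u_{ic},\bar v_{ic}\to0$. Thus the vectors $\bar u_{i_\cA}$ and $\bar v_{i_\cA}$ tend to the indicator of $\cA$. So the $i_\cA$ are eventually distinct, and $u_{i_\cA}^\T v_{i_\cB}\le\bar u_{i_\cA}^\T\bar v_{i_\cB}\to0$ for disjoint pairs. Finally, the carriers of the main arcs of one group are connected, and $i_{\{a,b\}}$ carries main arcs of both $a$ and $b$.
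\end{proof}

Our last tool describes the spectrum of weakly coupled cells. Fix $0<\mu<1/10$ and $n>6p$, and consider a sequence of Metzler matrices
\begin{equation}\label{eq:form}
A=\begin{pmatrix}B+E&V\\U&\mu I+L\end{pmatrix}\in\R^{n\times n},\qquad\rk(A-\mu I)\le6p+1 .
\end{equation}
The first $6p$ indices form the \emph{core}, which is divided into $p$ blocks of six, and the others are \emph{outer}. The matrix $B$ is block diagonal, and $E$ has zero diagonal blocks. With $L_d$ the diagonal part of $L$, put
\[
W_0=E,\qquad W_1=VU,\qquad W_2=V(L-L_d)U .
\]
Let $Z\in\R^{p\times p}_{\ge0}$ contain the sums of the entries in the blocks of $W_0+W_1+W_2$. Given positive numbers $\eps\to0$, we call the sequence \emph{$\eps$-coupled} if
\[
B\to P=\blkdiag(P_1,\dots,P_p)\text{ with cells }P_\alpha,\qquad L_d\to0,\qquad Z=O(\eps).
\]
We then also refer to the blocks of the core as cells, and write
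\[
Q=(P-\mu I)^{-1},\quad\hat Q=(B+E-\mu I)^{-1},\quad K=-U\hat QV,\quad S=L+K,\quad\theta=\tr S .
\]
The Schur complement $S$ has rank at most one, say $S=\varphi\psi^\T$. Further, $\hat Q\to Q$, $\theta\to0$, and the off-diagonal block $(\alpha,\beta)$ of $\hat Q$ is $O(Z_{\alpha\beta}+\eps^2)$.

For a root $\lambda$ of $q$, factor the matrix $\Pi_\lambda$ of the cell $P_\alpha$ as $\xi_\alpha\zeta_\alpha^\T$, with positive factors if $\lambda=\lambda_+$, and extend these vectors by zeros to the core. With $\bar W_e=\lim W_e/\eps$, define $G^\lambda\in\mathbb C^{p\times p}$ and $c_\lambda$ by
\begin{equation}\label{eq:Glambda}
G^\lambda_{\alpha\beta}=\sum_{e=0}^2(\lambda-\mu)^{1-e}\,\zeta_\alpha^\T\bar W_e\,\xi_\beta,\qquad c_\lambda=\frac1{\lambda(\lambda-\mu)q'(\lambda)} .
\end{equation}

\begin{lem}\label{lem:expand}
In an $\eps$-coupled sequence, $p$ eigenvalues of $A$ tend to each root of $q$, and the following hold.
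\begin{enumerate}[i.]
\item The other eigenvalues are $n-6p-1$ copies of $\mu$ and $\mu+\nu$, where $\nu=\theta+O(\tr Z)+o(\eps)$.
\item Let $g$ be a polynomial with $g(0)=0$, let $h=g'$, and let $\Sigma_h$ be the sum of $g$ over the $6p$ eigenvalues near the roots of $q$. Then
\[
\Sigma_h=\tr g(B)+\tr\big(h(P)QW_1\big)+\tr\big(h(P)Q^2W_2\big)+o(\tr Z)+O(\tr Z^2+\eps^3).
\]
\item If the eigenvalues near the root $\lambda$ are $\lambda+O(\eps)$, then they are $\lambda+\eps c_\lambda\,\sigma(D^\lambda+G^\lambda)+o(\eps)$ for a diagonal matrix $D^\lambda$. This matrix is real if $\lambda$ is real, and zero if $B=P$.
\end{enumerate}
\end{lem}
\begin{proof}
Exchanging the factors in
\begin{equation}\label{eq:M}
A-\mu I=\begin{pmatrix}I&0\\U\hat Q&\varphi\end{pmatrix}\begin{pmatrix}\hat Q^{-1}&V\\0&\psi^\T\end{pmatrix}
\quad\text{gives}\quad
M=\begin{pmatrix}\hat Q^{-1}+W_1\hat Q&V\varphi\\\psi^\T U\hat Q&\theta\end{pmatrix}.
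\end{equation}
Consequently, $\det(xI-A)=(x-\mu)^{n-6p-1}(x-\mu-\theta)\det(xI-B-F(x))$, where
\begin{equation}\label{eq:F}
F(x)=W_0+W_1\hat Q+\frac{VSU\hat Q}{x-\mu-\theta},\qquad VSU=W_2+VL_dU-W_1\hat QW_1 .
\end{equation}
Here $|VL_dU|\le o(1)W_1$ entrywise. Away from $\mu$, the block $(\alpha,\beta)$ of $F$ is therefore $O(Z_{\alpha\beta}+\eps^2)$. This proves the first claim and shows that $M$ has exactly one eigenvalue $\nu\to0$.

\emph{i.} The Schur complement of the leading block of $M-\nu I$ vanishes. This means that $\nu=\theta-\tr\big((Q^2+o(1))VSU\big)$, and $Q^2$ is block diagonal.

\emph{ii.} Apply the argument principle on small fixed circles around the roots of $q$, and integrate by parts:
\[
\Sigma_h=\tr g(B)+\sum_{j\ge1}\frac1{2\pi\mathrm i\,j}\oint h(x)\tr\big((xI-B)^{-1}F(x)\big)^j\,dx .
\]
The terms with $j\ge2$ add up to $O(\tr Z^2+\eps^3)$. For $j=1$, only the diagonal blocks of $F$ matter. Up to the stated error, they agree with those of $W_1Q+W_2Q/(x-\mu)$, which are $O(\tr Z)$. We may hence replace $B$ by $P$ in the integral, and Cauchy's formula gives the result.

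\emph{iii.} Let $\lambda_\alpha$ be the eigenvalue near $\lambda$ of the $\alpha$-th block of $B$. It is real if $\lambda$ is. Diagonalize the blocks of $B$ in convergent bases, and eliminate the $5p$ coordinates that do not belong to the $\lambda_\alpha$ by a Schur complement. In a fixed disc around $\lambda$, the eigenvalues of $A$ are then the zeros of $\det(xI-\diag(\lambda_\alpha)-\tilde F(x))$. Here $\tilde F/\eps$ is holomorphic and converges uniformly, and by \eqref{eq:F} and Lemma~\ref{lem:cell} its limit has the value $c_\lambda G^\lambda$ at $x=\lambda$. Put $\eps'=\max_\alpha|\lambda_\alpha-\lambda|$. If $\eps'/\eps\to\infty$, then the substitution $x=\lambda+\eps'y$ and Hurwitz's theorem produce an eigenvalue at distance $(1+o(1))\eps'$ from $\lambda$, contrary to the assumption. So $\eps'=O(\eps)$. The substitution $x=\lambda+\eps y$ now proves the claim with $c_\lambda D^\lambda=\lim\diag(\lambda_\alpha-\lambda)/\eps$.
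\end{proof}

We can now construct the examples. Only the spectrum and a single rank are needed to force their nonzero entries.

\begin{thm}\label{thm:main}
Let $m\ge4$ and $n\ge\binom m2+21m$. There exist $\mu>0$ and a diagonalizable $A_\ast\in\R^{n\times n}_{\ge0}$ with $\rk(A_\ast-\mu I)=18m+1$ such that the following holds. Every Metzler matrix $A$ with $\sigma(A)=\sigma(A_\ast)$ and $\rk(A-\mu I)\le18m+1$ has distinct indices $i_\cA$, one for each pair $\cA\subset(1:m)$, with
\[
A_{i_\cA i_\cB}>0\qquad\text{whenever }\cA\cap\cB=\emptyset .
\]
\end{thm}
\begin{proof}
Let $p=3m$. Fix $\mu<1/10$ as in Lemma~\ref{lem:rigid} and $f<1/m$ as in Lemma~\ref{lem:cover}.

\emph{Step 1: The construction.} The standard cover of $G_f$ has $\binom m2+3m\le n-6p$ members. Use them as outer indices, and put $w_i=0$, $u_i=v_i=0$ for the remaining outer indices. For $\eta>0$, define $A_\eta\ge0$ in the form \eqref{eq:form} by $B=\blkdiag(P_\ast,\dots,P_\ast)$, $E=0$ and
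\[
U_{is_\alpha}=\sqrt\eta\,u_i(\alpha),\qquad V_{s_\alpha i}=\sqrt\eta\,w_iv_i(\alpha),\qquad L_{il}=\gamma\eta\,w_l(1-u_i^\T v_l),
\]
where $s_\alpha$ is the gate of cell $\alpha$. All other entries of $U$ and $V$ are zero. By Lemma~\ref{lem:cell}, $K=\gamma UV$. So $S=\gamma\eta\one w^\T$ has rank one and trace $\gamma\tau\eta$, and $\rk(A_\eta-\mu I)=6p+1$. We claim that $A_\ast=A_\eta$ has the stated properties for all sufficiently small $\eta$.

As $\eta\to0$, the matrices $A_\eta$ are $\eta$-coupled. The matrices $W_1$ and $W_2$ are supported on the gates, where $W_1=\eta G_f$ and $W_2=O(\eta^2)$. Thus $\tr Z=O(\eta^2)$, $\tr Z^2=O(\eta^3)$, and each $G^\lambda$ is diagonally similar to $G_f$. Lemmas~\ref{lem:cell} and~\ref{lem:expand} show that the eigenvalues near a root $\lambda$ of $q$ are
\begin{equation}\label{eq:data1}
\lambda+\eta c_\lambda\,\sigma(G_f)+o(\eta),
\end{equation}
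and that
\begin{equation}\label{eq:data2}
\nu=\gamma\tau\eta+o(\eta),\qquad\Sigma_{h_1}=O(\eta^2),\qquad\Sigma_{h_0}=o(\eta^2).
\end{equation}

The characteristic polynomial of $G_f$ is $(x^3-1-(m-1)f)(x^3-1+f)^{m-1}$. For small $\eta$, the matrix $M$ in \eqref{eq:M} is therefore invertible, with $19$ simple eigenvalues and $18$ separate clusters of $m-1$ eigenvalues. It commutes with the permutations of $(1:m)$. On the core vectors whose sums over $(1:m)$ vanish, it thus acts as $m-1$ copies of a matrix of order $18$. Each eigenvalue of that matrix has geometric multiplicity at least $m-1$ in $M$ and fills one cluster, so all $18$ clusters are filled in this way. Hence $M$ is diagonalizable, and so is $A_\eta$.

Suppose now that the last property fails along a sequence $\eta\to0$, and let $A$ denote the corresponding counterexamples. From here on, all notation refers to $A$, whose spectrum also satisfies \eqref{eq:data1} and \eqref{eq:data2}. We will extract a cover from $A$ and apply Lemma~\ref{lem:cover}.

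\emph{Step 2: The size of the coupling.} By Lemmas~\ref{lem:scale} and~\ref{lem:rigid}, we may assume that $A$ has the form \eqref{eq:form}, where $B$ tends to a direct sum $P$ of cells and $E,U,V,L\to0$. Put $\eps=\eta+\rho(Z)$. Scale the cells by the entries of $(\eps I-Z)^{-1}\one$. This leaves $B$ and $L$ unchanged and makes the row sums of $Z$ less than $\eps$. So the sequence is $\eps$-coupled.

Since the diagonal of $B$ tends to zero, we have $\tr B^3\ge-o(1)\tr B^2$. Hence $\tr g(B)\ge0$ eventually, for both $g'=h_0$ and $g'=h_1$. Lemma~\ref{lem:expand}.ii with $h=h_1$, Lemma~\ref{lem:cell}.iii and \eqref{eq:data2} now give $\tr Z=O(\eps^2)$. In particular, the diagonal blocks of the $\bar W_e$ and the diagonals of the $G^\lambda$ vanish.

Let $c=\lim\eta/\eps$. By Lemma~\ref{lem:expand}.iii, $D^\lambda+G^\lambda$ has the spectrum $c\,\sigma(G_f)$, so its square has trace zero. The matrix $G:=G^{\lambda_+}$ is nonnegative and has the same graph as $\lim Z/\eps$. By \eqref{eq:tr2}, $D^{\lambda_+}=0$ and $G$ has no $2$-cycles. Then $G^{\lambda_-}$ has none either, and so $D^{\lambda_-}=0$. If $c=0$, then $G$ is nilpotent while $\rho(\lim Z/\eps)=1$, which is impossible. So $c>0$, and we may replace $\eps$ by $\eta$. With this normalization,
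\begin{equation}\label{eq:step2}
\sigma(G)=\sigma(G^{\lambda_-})=\sigma(G_f),\qquad\tr Z=O(\eta^2),\qquad\tr Z^2=o(\eta^2),\qquad\theta=\gamma\tau\eta+o(\eta).
\end{equation}
A second application of Lemma~\ref{lem:expand}.ii, with $h=h_0$, yields
\begin{equation}\label{eq:loops}
(W_2)_{st}=o(\eta^2)\quad\text{if $s,t$ lie in the same cell, unless $s=t$ is a gate.}
\end{equation}

\emph{Step 3: The weights.} Let $i\ne l$ be outer indices. In
\[
L_{il}K_{li}=-\sum_{s,t}V_{si}L_{il}U_{lt}\,\hat Q_{ts}
\]
we have $0\le V_{si}L_{il}U_{lt}\le(W_2)_{st}$. The terms in which $s=t$ is a gate are eventually nonnegative, as $\hat Q_{ss}\to-\gamma$. The other terms within one cell are $o(\eta^2)$ by \eqref{eq:loops}. The terms with $s,t$ in different cells are $O(\tr Z^2+\eta^3)=o(\eta^2)$. Moreover, $|K_{il}K_{li}|\le\tr\big((|\hat Q|W_1)^2\big)=o(\eta^2)$. Since $S$ has rank at most one,
\[
S_{ii}S_{ll}=(L_{il}+K_{il})(L_{li}+K_{li})\ge-o(\eta^2).
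\]
Summing over $i$ gives $\theta S_{ll}\ge-o(\eta^2)$. By \eqref{eq:step2}, we can therefore define
\begin{equation}\label{eq:w}
w_l=\lim\frac{S_{ll}}{\gamma\eta}\ge0,\qquad\text{and}\qquad\sum_lw_l=\tau .
\end{equation}

\emph{Step 4: The triangles of $G$.} The entry $(W_e)_{st}$ is a sum of weights of paths from $s$ to $t$ through $e$ outer indices. Call such a path a \emph{link of type $e$} if its weight divided by $\eta$ has a positive limit. The arcs of $G$ are exactly the ordered pairs of cells joined by a link. A \emph{circuit} is a choice of one link over each arc of a triangle of $G$. We claim that all links of a circuit have type $1$, and that they begin and end at gates.

By \eqref{eq:F}, $\bar W_2=\lim VSU/\eta$ has rank at most one. As its diagonal blocks vanish, no cell has both an incoming and an outgoing link of type $2$. So the sum $e$ of the types in a circuit is at most $4$. By \eqref{eq:Glambda}, $\tr(G^\lambda)^3$ is a sum over the circuits, with positive coefficients that do not depend on $\lambda$, of the terms
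\[
(\lambda-\mu)^{3-e}\,(\Pi_\lambda)_{t_1s_1}(\Pi_\lambda)_{t_2s_2}(\Pi_\lambda)_{t_3s_3}.
\]
Here the circuit enters its $j$-th cell at $t_j$ and leaves it at $s_j$, and each $\Pi_\lambda$ belongs to the respective cell. By Lemma~\ref{lem:cell}.i, $(\Pi_\lambda)_{ts}$ is a nonzero polynomial in $\lambda$ with nonnegative coefficients, and it is constant only if $t=s$ is a gate. Thus $\tr(G^\lambda)^3$ is a positive combination of functions $(\lambda-\mu)^{3-e}\lambda^k$ with $e\le4$ and $k\ge0$. Each of these is positive at $\lambda_+$, and the ratio of its values at $\lambda_-$ and $\lambda_+$ is
\[
(-\kappa)^{e-3}\Big(\frac{\lambda_-}{\lambda_+}\Big)^k,\qquad\text{where}\quad1<\kappa:=\frac{\lambda_+-\mu}{\mu-\lambda_-}<\frac{\lambda_+}{|\lambda_-|}.
\]
This ratio is less than one unless $e=3$ and $k=0$, when it equals one. By \eqref{eq:step2}, the traces at $\lambda_-$ and $\lambda_+$ agree. Hence every circuit has $e=3$, and all its links begin and end at gates.

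It remains to exclude a circuit with the types $0,1,2$. Suppose that its link $s\to i'\to s_0$ of type $1$ is followed by its link $s_0\to i\to l\to t$ of type $2$. The other order is handled by transposition. Let $\alpha$ and $\beta$ be the cells of $s$ and $t$. Then $\beta\to\alpha$ is an arc of $G$, and so $Z_{\alpha\beta}=o(\eta)$. We have $i'\ne i$, for otherwise the product of the two link weights would be $(V_{s_0i}U_{is_0})(V_{si}L_{il}U_{lt})=O(\eta^3)$. Consider
\[
\frac{V_{si'}K_{i'i}L_{il}U_{lt}}{\eta^2}=-\sum_{t',s'}\frac{V_{si'}U_{i't'}}{\eta}\,\hat Q_{t's'}\,\frac{V_{s'i}L_{il}U_{lt}}{\eta}.
\]
A term with a nonzero limit consists of two links of a circuit, so $t'=s'$ is a gate and $\hat Q_{t's'}\to-\gamma$. Hence the expression has a positive limit. Further, $S_{i'i}\ge K_{i'i}$, and $S_{il}/L_{il}\to1$ because $V_{s_0i}K_{il}U_{lt}=O(\eta^2)$. So $V_{si'}S_{i'i}S_{il}U_{lt}$ is at least a positive multiple of $\eta^2$. On the other hand, $S$ has rank one, and by \eqref{eq:w}
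\[
V_{si'}S_{i'i}S_{il}U_{lt}=S_{ii}\cdot V_{si'}S_{i'l}U_{lt}=O(\eta)\cdot O(Z_{\alpha\beta}+\eta^2)=o(\eta^2).
\]
This contradiction proves the claim.

\emph{Step 5: The cover.} Take as members the outer indices that lie on a circuit, and say for the moment that $l$ follows $i$ if they lie on consecutive links of a circuit. Scale each member $i$ so that row $i$ of $U/\sqrt\eta$ and column $i$ of $V/\sqrt\eta$ have nonzero limits $\tilde u_i^\T$ and $\tilde v_i$. This changes neither the $W_e$ nor the $w_i$. With the vectors $\xi_\alpha,\zeta_\alpha$ for $\lambda_+$, put $\Pi=\sum_\alpha\xi_\alpha\zeta_\alpha^\T\ge I$. By Lemma~\ref{lem:cell}.ii,
\begin{equation}\label{eq:K}
\lim K_{il}/\eta=-\tilde u_i^\T Q\,\tilde v_l\le\gamma\,\tilde u_i^\T\Pi\,\tilde v_l .
\end{equation}
Let $l$ follow $i$. Then $i\ne l$, since $\bar W_1$ has zero diagonal blocks. Any cell that meets the supports of both $\tilde u_i$ and $\tilde v_l$ lies on a circuit through $i$ and $l$, so by Step 4 it meets them only in its gate. Hence \eqref{eq:K} is an equality between positive numbers, and $S_{il}\ge K_{il}$ is at least a positive multiple of $\eta$.

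If $i,l,k$ are the members on a circuit, then $S_{il}S_{lk}S_{ki}=S_{ii}S_{ll}S_{kk}$. By \eqref{eq:w}, all six factors are therefore of exact order $\eta$. So all members have $w_i>0$, and $\varphi_i/\varphi_l=S_{il}/S_{ll}$ has a finite positive limit if $l$ follows $i$. The same then holds whenever $i$ and $l$ are connected. After a further, constant scaling of the members, all these limits equal one, so that $S_{il}/\eta\to\gamma w_l$ for connected $i,l$. Define
\[
u_i(\alpha)=\tilde u_i^\T\xi_\alpha,\qquad v_i(\alpha)=\zeta_\alpha^\T\tilde v_i/w_i .
\]
A member carries an arc precisely if it lies on a link of type $1$ over that arc, so ``follows'' has its earlier meaning. By \eqref{eq:K}, connected members satisfy
\begin{equation}\label{eq:L}
\lim L_{il}/\eta\ge\gamma w_l(1-u_i^\T v_l),\qquad\text{with equality if $l$ follows $i$.}
\end{equation}
Condition (C1) holds by \eqref{eq:Glambda} and Step 4. Condition (C2) holds by \eqref{eq:L}, because $L$ is Metzler. So we have a cover of $G$, and its cost is at most $\tau$ by \eqref{eq:w}. For the members $i_\cA$ provided by Lemma~\ref{lem:cover}, \eqref{eq:L} shows that eventually $L_{i_\cA i_\cB}>0$ for all disjoint pairs $\cA,\cB$. This contradicts the choice of $A$.
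\end{proof}

Almost any two pairs are disjoint, and $m$ can be chosen so that almost every index is one of the $i_\cA$. Counting the exceptions answers the question from the introduction.

\begin{thm}\label{thm:zeros}
For every $n$,
\[
n^{3/2}-8n\le z_n\le66\,n^{3/2},
\]
and there is a diagonalizable $A_\ast\in\R^{n\times n}_{\ge0}$ with $z(A_\ast)\le66\,n^{3/2}$. If $n>68^2$, then $A_\ast$ can be chosen such that, in addition, every similar Metzler matrix has a nonzero entry at a position $(i,j)$ with $i-j\ge n-68\sqrt n$.
\end{thm}
\begin{proof}
For the lower bound, let $A$ be Metzler and $t=\lfloor\sqrt n\rfloor-1$. If $\rk(A-\lambda I)\ge t$ for all real $\lambda$, then Proposition~\ref{prop:lower}.ii gives $z(A)\ge t(n-6t)\ge n^{3/2}-8n$. Otherwise, Proposition~\ref{prop:lower}.i gives at least $n-(t^2-1)\ge2t+2\ge\sqrt n$ rows that vanish off the diagonal, and $z(A)\ge\sqrt n\,(n-1)$.

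The upper bound is trivial for $n\le66^2$. For larger $n$, apply Theorem~\ref{thm:main} with the largest $m$ such that $\binom m2+21m\le n$. Then $m\ge4$ and $m+1\le\sqrt{2n}$. In a Metzler matrix similar to $A_\ast$, at most $22m+20$ indices are not among the $i_\cA$. A pair meets $2m-3$ pairs, including itself, so each row $i_\cA$ has at most $24m+17$ zeros. The total number of zeros is thus at most
\[
(46m+37)\,n\le46\sqrt2\,n^{3/2}<66\,n^{3/2}.
\]
For the same reason, no square submatrix of order $24m+18$ vanishes. Applied to the lower left corner, this gives a nonzero entry with $i-j\ge n-48m-35\ge n-68\sqrt n$.
\end{proof}

The examples also show that the quadratic growth in Proposition~\ref{prop:lower}.i cannot be improved.

\begin{cor}\label{cor:rank}
For every $m\ge4$, there is a diagonalizable Metzler matrix of rank $18m+1$ such that every diagonalizable Metzler matrix with the same nonzero spectrum has order at least $\binom m2$.
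\end{cor}
\begin{proof}
Take $A_\ast-\mu I$ from Theorem~\ref{thm:main}. Suppose that a realization has order less than $\binom m2$. Extend it by zeros to order $n$ and add $\mu I$. The result is similar to $A_\ast$, but fewer than $\binom m2$ of its rows have a nonzero off-diagonal entry. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding remarks}
We have shown that the number of off-diagonal zeros which similarity can guarantee within the Metzler class is of order $n^{3/2}$. The Hessenberg forms of \cite{GR} thus have no replacement in large dimensions with a fixed proportion of zeros, even if the pattern may depend on the matrix and the transformation need not be nonnegative.

An eigenvalue of very high multiplicity is unavoidable in such examples. By Proposition~\ref{prop:lower}.ii, $z(A)=o(n^2)$ requires a real eigenvalue of geometric multiplicity $n-o(n)$. In this sense our matrices are the Metzler counterpart of the rank-one obstruction that \cite{GR} found for nonnegative matrices, with rank one replaced by rank $O(\sqrt n)$.

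Some questions remain. We have not tried to optimize the constants, and we do not know whether $z_n/n^{3/2}$ converges, or whether $\sqrt n$ is the right order of the defect in the bound on subdiagonals. Finally, the matrices in Corollary~\ref{cor:rank} have negative diagonal entries, so they do not decide whether the quadratic bound of \cite{LS} is also of the right order for nonnegative matrices.

\begin{thebibliography}{9}
\bibitem{BP} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{DJL} J.~H. Drew, C.~R. Johnson, and R.~Loewy. Completely positive matrices associated with $M$-matrices. \emph{Linear and Multilinear Algebra}, 37:303--310, 1994.
\bibitem{GR} C.~Grussler and A.~Rantzer. On the similarity to nonnegative and Metzler Hessenberg forms. \emph{Special Matrices}, 10, 2022. arXiv:2103.04577.
\bibitem{La97} T.~J. Laffey. A sparsity result on nonnegative real matrices with given spectrum. \emph{Banach Center Publications}, 38:187--191, 1997.
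\bibitem{La98} T.~J. Laffey. Extreme nonnegative matrices. \emph{Linear Algebra and its Applications}, 275--276:349--357, 1998.
\bibitem{LS} T.~J. Laffey and H.~\v{S}migoc. Diagonal realizability in the nonnegative inverse eigenvalue problem. arXiv:1805.06707, 2018.
\bibitem{VG} B.~Verbeken and V.~Ginis. The nonnegative inverse eigenvalue problem in orders four and five: A constructive criterion and regions for eigenvalues ordered by modulus. arXiv:2612.06145, 2026.
\end{thebibliography}

\end{document}
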